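# Closure Theorems for Feature Learning at Infinite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the training of an infinitely wide neural network on finitely many inputs can be described by finitely many order parameters. For smooth multilayer perceptrons with generic inputs and learning rates, we prove that this happens exactly when there is one hidden layer and the activation is affine. For tanh networks it fails at every depth and for all learning rates, already on two generic inputs. We also give a deep linear network for which the number of order parameters needed for accuracy $\varepsilon$ is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$.

## 1 Introduction

A theory of learning dynamics usually replaces the weights of a network by a few *order parameters* that obey closed equations. Consider a very wide tanh network trained on two inputs, whose labels may change during training. In the kernel regime [8], the two current predictions are order parameters: together with the next labeled example, they determine the next predictions.

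In the feature learning regime the kernel moves as well. Its motion is governed by a kernel of order three, that kernel by one of order four, and so on. This is the neural tangent hierarchy [7]. That this list never ends does not settle the matter. It never ends for a single neuron either, and there three numbers determine every term. The *closure problem* asks whether any finite list of order parameters, however chosen, describes the wide network.

We call a training step an *event* and a sequence of events a *history*. The map from histories to the predictions of the infinitely wide network is its *response*. A *closure* is a finite dimensional state that is updated by each event and determines the response. It must work for a family of histories, since along a single history the time is already such a state. We fix the inputs and the Gaussian initialization, and let the closure depend on both.

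The Taylor coefficients of the response form a noncommutative series. The finiteness condition for such a series is its *Lie rank*, defined in Section 2. We recall the classical result [4].

**Theorem 1.1 (Fliess).** *For a series whose coefficients of length $t$ are bounded by $C^{t+1}t!$, the following are equivalent:*

1. *The series has finite Lie rank.*
2. *The series is generated by an analytic control system of finite dimension.*

Our series need not converge, and our closures need be neither differentiable nor exact. We therefore prove directly the implication that we need. The main work is to show that the Lie rank is infinite. We train on one input, probe with others, and isolate a Gram matrix inside the response to the probe.

Section 2 gives the definitions. Section 3 bounds the dimension of a closure from below by the Lie rank. Section 4 determines which perceptrons have a closure. Section 5 gives matching bounds for approximate closures of a deep linear network.

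The closed equations of Saad and Solla [11] have a number of variables that grows with the width. The known infinite width limits use a probability measure [10], kernels depending on two times [1, 14], or infinitely many coordinates [2]. These descriptions do not rule out a smaller one. Recent work regards the hierarchy as unclosed [15], and finding solvable models of deep nonlinear learning is an open direction in [12]. We know of no earlier proof that a finite closure is impossible.

At finite width, the Lie algebra of gradient fields has been used to count conservation laws [9, 16]. Such ranks need not survive the limit: in the kernel regime, the limiting Lie rank is at most the number of inputs. Lie rank was applied to series of labeled events by Grossman and Larson [6].

## 2 Preliminaries

Let $\sigma:\mathbb R\to\mathbb R$ be smooth and nonconstant, with bounded derivatives of every positive order. This includes tanh, erf, sigmoid, softplus, GELU and the identity. It excludes ReLU.

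Fix inputs $x_1,\dots,x_n\in\mathbb R^d$, with Gram matrix $G$. For $a,b\in\mathbb R^m$ write $\langle a,b\rangle=a^\top b/m$. Products of vectors are taken entrywise. The network with $L$ hidden layers of width $m$ is
$$h_i^1=W_1x_i,\qquad h_i^l=W_l\,\sigma(h_i^{l-1}),\qquad f_i=\langle v,\sigma(h_i^L)\rangle .$$
The initial weights are independent centered Gaussians. Their variances are $\alpha_1^2$ in $W_1$, $\alpha_l^2/m$ in $W_l$ for $2\le l\le L$, and $\alpha_{L+1}^2$ in $v$. The numbers $\alpha_l>0$ are arbitrary and fixed.

The backward vectors are
$$z_i^L=v,\qquad g_i^l=\sigma'(h_i^l)z_i^l,\qquad z_i^l=W_{l+1}^\top g_i^{l+1}.$$
In the maximal update scaling [14], with learning rates $\eta_l>0$, the gradient of $f_i$ is the vector field $X_i$ given by
$$X_iW_1=\eta_1g_i^1x_i^\top,\qquad X_iW_l=\frac{\eta_l}{m}\,g_i^l\,\sigma(h_i^{l-1})^\top,\qquad X_iv=\eta_{L+1}\sigma(h_i^L).$$

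The *event* $(i,u)$, with coefficient $u\in\mathbb R$, replaces the weights $\theta$ by $\theta+uX_i(\theta)$. A gradient step of size $\gamma$ for the squared loss with label $y$ has $u=\gamma(y-f_i)$. A *history* is a word $\omega=(i_1,u_1)\cdots(i_t,u_t)$, and its *cost* is $\sum_s|u_s|$. The *response* $F(\omega)\in\mathbb R^n$ is the limit, as $m\to\infty$, of $(f_1,\dots,f_n)$ after $\omega$.

**Definition 2.1.** An *$\varepsilon$-closure* of dimension $k$ and budget $T$ assigns a state $S(\omega)\in\mathbb R^k$ to each history of cost at most $T$, so that:

1. for fixed indices $i_1,\dots,i_t$, the state is continuous in the coefficients;
2. $S(\omega e)$ is a function of $S(\omega)$ and the event $e$;
3. some function of $S(\omega)$ is within $\varepsilon$ of $F(\omega)$ in the maximum norm.

The closure is *exact* if $\varepsilon=0$.

Condition 1 prevents a whole history from being stored in the digits of one number. The functions in conditions 2 and 3 are arbitrary.

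The response exists by the following theorem [13, 14]. A *program* starts from the matrices $W_2,\dots,W_L$ and from finitely many jointly Gaussian vectors. These vectors are independent of the matrices and i.i.d. across their $m$ coordinates. The program performs finitely many operations of three kinds:

- multiply a vector by $W_l$ or $W_l^\top$;
- apply entrywise, to earlier vectors and scalars, a smooth function with polynomially bounded derivatives;
- average the entries of a vector.

**Theorem 2.2 (Yang).** *Each vector of a program has a limiting random variable, which we denote by the same symbol. Averages converge almost surely to expectations. Entrywise operations act in the same way on the limiting variables, and for $A\in\{W_l,W_l^\top\}$,*
$$Ay=\xi[Ay]+\alpha_l^2\sum_{y'}y'\;\mathbb E\,\frac{\partial y}{\partial \xi[A^\top y']},\tag{1}$$
*where $y'$ runs over the vectors previously multiplied by $A^\top$. The variables $\xi[Ay]$ are centered and jointly Gaussian, with $\mathbb E\,\xi[Ay]\xi[A\tilde y]=\alpha_l^2\,\mathbb E\,y\tilde y$. The families belonging to different $A$, including $W_l$ and $W_l^\top$, are independent of each other and of the initial vectors.*

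**Remark 2.3.** For linear programs, (1) gives an orthonormal basis, as in [2]. For independent standard Gaussian initial vectors $p$, put $e_p=p$. Recursively put $e_{A\nu}=\xi[Ae_\nu]/\alpha_l$. The $e_\nu$ are orthonormal, and
$$Ae_\nu=\begin{cases}\alpha_l(e_{A\nu}+e_{\nu'})&\text{if }\nu=A^\top\nu',\\ \alpha_l\,e_{A\nu}&\text{otherwise.}\end{cases}$$

For a word $w=i_1\cdots i_t$, put
$$K(w;j)=\lim_{m\to\infty}X_{i_1}\cdots X_{i_t}f_j,$$
evaluated at initialization. These are the kernels of the hierarchy. We extend $K$ linearly to noncommutative polynomials.

**Definition 2.4** (see [4, 6]). The *Lie rank* is the rank of the matrix $\big(K(Pw;j)\big)$. Its rows are indexed by the Lie polynomials $P$ in the letters $1,\dots,n$, and its columns by the pairs $(w,j)$.

**Lemma 2.5.**

1. *The response is smooth in the coefficients, and $K(w;j)=\partial_{u_1}\cdots\partial_{u_t}F_j$ at $u=0$.*
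2. *If $w$ and $j$ involve only a linearly independent set of inputs, then $K(w;j)$ is a polynomial in the learning rates whose coefficients are analytic in the Gram matrix of that set.*

PROOF: A Gaussian expectation of a smooth function with polynomially bounded derivatives is smooth in the covariance, even where the covariance is singular. Indeed, a derivative in the covariance is an expectation of second derivatives of the function. By induction, the limiting scalars of a program are smooth in any parameters that enter its entrywise operations. Thus $F$ is smooth.

Now increase one coefficient by $\delta$, and carry along with each vector or scalar $y$ its difference quotient $y'$. The quotient of $\psi(y)$ is $\int_0^1\psi'(y+\tau\delta y')y'\,d\tau$. So the quotients are computed by a program that is smooth in $\delta$ and that computes the derivatives when $\delta=0$. Continuity of its limit at $\delta=0$ shows that differentiation commutes with the limit $m\to\infty$. Iterating proves part 1.

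In the program for $X_{i_1}\cdots X_{i_t}f_j$, every limiting variable is a polynomial in Gaussian variables and in the $\sigma^{(k)}(h_i^l)$. Gaussian integration by parts removes the former. By induction, every limiting scalar is a polynomial in the $\eta_l$, the entries of $G$, and moments of the form
$$\mathbb E\prod_a\sigma^{(k_a)}(h^l_{i_a}).\tag{2}$$
The covariance of $(h_i^l)_i$ is $\alpha_l^2\Phi^{l-1}$, where $\Phi^0=G$ and $\Phi^l_{ij}=\mathbb E\,\sigma(h^l_i)\sigma(h^l_j)$. On linearly independent inputs each $\Phi^l$ is positive definite, because $\sigma$ is nonconstant. The moments (2) are analytic in a positive definite covariance. This proves part 2.

## 3 The dimension of a closure

**Theorem 3.1.** *Suppose that the Lie rank is at least $r$. For every $T>0$ there is $\varepsilon>0$ such that every $\varepsilon$-closure with budget $T$ has dimension at least $r$.*

PROOF: Choose homogeneous Lie polynomials $P_1,\dots,P_r$, of degrees $d_1,\dots,d_r$, and pairs $(w_b,j_b)$ such that $\big(K(P_aw_b;j_b)\big)_{a,b\le r}$ is nonsingular. Let $N=\max_a d_a$.

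Let $\mathcal A$ be the free algebra on symbols $e_{i,k}$ of weight $k\ge1$, modulo the terms of weight greater than $N$. We identify the letter $i$ with $e_{i,1}$. To a history we associate the invertible element
$$\pi(\omega)=\prod_{s=1}^t\Big(1+\sum_{k=1}^Nu_s^k\,e_{i_s,k}\Big).$$
The next lemma is a form of the usual accessibility argument of control theory.

**Lemma 3.2.** *There is a history $\omega$ such that the span of the derivatives $\partial\pi/\partial u_s$ at $\omega$ contains $\pi(\omega)P$ for every Lie polynomial $P$.*

PROOF: Let $V(\omega)$ be the span of the elements $(\partial\pi/\partial u_s)\pi^{-1}$, and choose $\omega$ to maximize its dimension. Appending events leaves these elements unchanged, so by maximality it leaves $V(\omega)$ unchanged. Appending any history $\omega'$ and then $(i,0)$ shows that
$$\pi(\omega')\,e_{i,1}\,\pi(\omega')^{-1}\in\pi(\omega)^{-1}V(\omega)\,\pi(\omega).$$
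Differentiating once in each coefficient of $\omega'$, at zero, puts every iterated bracket in the space on the right. This proves the lemma.

Let $R_b(\omega)$ be obtained from $F_{j_b}$ by appending to $\omega$ events with indices $w_b$, and differentiating once in each new coefficient at zero. Deleting an event with coefficient zero does not change $R_b$. Hence the Taylor coefficient of $\prod u_s^{k_s}$ in $R_b$ depends only on the list of pairs $(i_s,k_s)$ with $k_s>0$.

The Taylor polynomial of degree $N$ of $R_b$ is therefore $\ell_b\circ\pi$ for a linear functional $\ell_b$ on $\mathcal A$. By Lemma 2.5, $\ell_b(P_a)=K(P_aw_b;j_b)$.

Fix the indices of the history in Lemma 3.2, and let $u$ be its coefficients. Choose directions $c_a$ in which the derivative of $\pi$ is $\pi(\omega)P_a$. Multiplying all coefficients by $\delta$ multiplies the terms of weight $k$ by $\delta^k$. Therefore
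$$\frac{d}{d\tau}\Big|_{\tau=0}R_b\big(\delta(u+\tau c_a)\big)=\delta^{d_a}\big(K(P_aw_b;j_b)+O(\delta)\big).$$
For small $\delta>0$, the map $(R_1,\dots,R_r)$ has rank $r$ at $\delta u$, and this history costs less than $T/2$.

Near that point, each $R_b$ is a $C^1$ limit of finite differences in the appended coefficients. So there are finitely many continuations $\omega_1,\omega_2,\dots$, each of cost less than $T/2$, for which the map
$$\Psi:\ \omega\longmapsto\big(F(\omega\omega_1),F(\omega\omega_2),\dots\big)$$
has rank at least $r$ at $\delta u$.

It follows that $\Psi$ is injective on a small closed $r$-dimensional ball of coefficients. By compactness, there is $\varepsilon>0$ such that its values at antipodal boundary points differ by at least $3\varepsilon$.

We conclude as in the theory of nonlinear widths [3]. If a closure has dimension less than $r$, the Borsuk–Ulam theorem gives two antipodal points with the same state. Their states agree after every continuation, so their values of $\Psi$ differ by at most $2\varepsilon$. This contradiction proves Theorem 3.1.

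**Remark 3.3.** The theorem also holds if the closure receives the labels $y$ in place of the coefficients $u=\gamma(y-f_i)$. Labels are continuous in the coefficients, so we again get two antipodal histories with the same state. Continue both with the labels that produce $\omega_b$ after the first one. The predictions stay within $2\varepsilon$ of each other, so the coefficients stay within $2\gamma\varepsilon$. Since $F$ is locally Lipschitz, the two values of $\Psi$ differ by $O(\varepsilon)$, which is impossible for small $\varepsilon$.

**Remark 3.4.** The proof applies to any smooth response that ignores zero events and has the same mixed derivatives $K$. For $L=1$ this includes gradient flow, where $(i,u)$ follows $X_i$ for time $u$. The derivatives in $u$ of the output of a neuron then grow at most exponentially in its initial weights, so they can be integrated against the Gaussian.

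## 4 Closures of multilayer perceptrons

**Theorem 4.1.** *Let $n,d\ge3$.*

1. *If $L=1$ and $\sigma$ is affine, there is an exact closure of dimension at most $(d+2)^2$.*
2. *If $L=1$ and $\sigma$ is not affine, the Lie rank is infinite for all learning rates and almost all inputs.*
3. *If $L\ge2$, the Lie rank is infinite for almost all learning rates and inputs.*
4. *If $\sigma$ is odd and has a finite nonzero limit at infinity, the Lie rank is infinite for every $L$, all learning rates and almost all inputs. Here $n,d\ge2$ suffices.*

*In cases 2–4, for every $k$ and $T>0$ there is $\varepsilon>0$ for which no $\varepsilon$-closure of dimension $k$ and budget $T$ exists.*

Part 4 covers tanh, erf and arctan. Two inputs are needed, since with one input the Lie rank is at most one. For other activations and $L\ge2$, we do not decide whether the exceptional set of learning rates is empty.

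PROOF: For part 1, let $w$ be a row of $W_1$ and $a$ the corresponding entry of $v$. An event acts on $(1,a,w)$ by a linear map that is the same for all neurons. The second moment matrix of this vector therefore obeys a closed update, and the predictions are linear functions of it.

The last assertion follows from Theorem 3.1. For parts 2–4, it suffices to find for each $r$ one positive definite Gram matrix of the first three inputs at which some minor of size $r$ is nonzero. In part 4 we use two inputs. By Lemma 2.5 that minor is then nonzero almost everywhere, and we intersect over $r$. In part 3 we may also choose the learning rates, and some may be zero, because the minors are polynomials in them.

Write $y^{(s)}=X_1^sy$ and $\operatorname{ad}Y=[X_1,Y]$. We first show that training on $x_1$ moves the output weights in infinitely many directions.

**Lemma 4.2.** *If $\sigma$ is not affine and $x_1\ne0$, then for every $L$ and $r$ the matrix $C_r=\big(\mathbb E\,v^{(s)}v^{(t)}\big)_{1\le s,t\le r}$ is positive definite.*

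PROOF: We omit the subscript $1$. Compute the forward and then the backward vectors of order $0$, then those of order $1$, and so on. By (1) and the Leibniz rule, for $k\ge1$,
$$h^{l,(k)}=\xi^l_k+\lambda_l\,g^{l,(k-1)}+\sum_{j<k-1}c^l_{kj}\,g^{l,(j)},\tag{3}$$
where $\xi_k^1=0$, $\xi^l_k=\xi[W_l\,\sigma(h^{l-1})^{(k)}]$ for $l\ge2$, and the coefficients are deterministic.

The coefficient $\lambda_l$ is positive and independent of $k$:
$$\lambda_1=\eta_1|x_1|^2,\qquad \lambda_l=\eta_l\,\mathbb E\,\sigma(h^{l-1})^2+\alpha_l^2\lambda_{l-1}\,\mathbb E\,\sigma'(h^{l-1})^2 .$$
The first summand comes from $W_l^{(k)}\sigma(h^{l-1})$. For the second, the variable $\xi[W_l^\top g^{l,(k-1)}]$ enters $\sigma(h^{l-1})^{(k)}$ only through the chain
$$z^{l-1,(k-1)},\quad g^{l-1,(k-1)},\quad h^{l-1,(k)}.$$
The resulting derivative is $\lambda_{l-1}\sigma'(h^{l-1})^2$.

Now take $l=L$ and put $h=h^L$, $\lambda=\lambda_L$ and $D=\sigma'(t)\,d/dt$. The variables of this layer are polynomials in $v$, with coefficients independent of $v$. We claim that for every smooth $\psi$,
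$$\psi(h)^{(k)}=\lambda^k(D^k\psi)(h)\,v^k+\text{terms of lower degree in }v.\tag{4}$$

This is clear for $k=0$. Suppose it holds up to $k$. For $1\le j\le k$, the variable $v^{(j)}=\eta_{L+1}\sigma(h)^{(j-1)}$ has degree at most $j-1$. So the top term of $g^{L,(k)}=(\sigma'(h)v)^{(k)}$ is $\lambda^k(D^k\sigma')(h)v^{k+1}$. By (3), equation (4) holds at order $k+1$ for $\psi(t)=t$. The chain rule then gives it for every $\psi$.

Next, no $D^k\sigma$ vanishes identically. Otherwise $\sigma(p(\tau))$ is a polynomial along every solution of $p'=\sigma'(p)$. These solutions exist for all time, and the derivative $\sigma'(p)^2$ of the polynomial is bounded, hence constant. Then $\sigma'$ is constant on each component of $\{\sigma'\ne0\}$. By continuity it is constant on $\mathbb R$, contrary to assumption.

The Gaussian $h$ has full support. Thus $v^{(k+1)}$ has degree at most $k$ in $v$, and degree exactly $k$ with positive probability. Since $v$ has a density, the variables $v^{(1)},v^{(2)},\dots$ are linearly independent. This proves the lemma.

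Let $\mathcal G_c$ be the convex set of positive definite $3\times3$ matrices whose diagonal entries all equal $c$. The next lemma gives part 2.

**Lemma 4.3.** *If $L=1$ and $\sigma$ is not affine, then for every $c>0$ the Lie rank has no finite upper bound on $\mathcal G_c$.*

PROOF: Take $G_{12}=G_{13}=0$ and $G_{23}=\tau\in(-c,c)$. Write $q_i=h^1_i$. For a single neuron, $X_1$ involves only $(v,q_1)$, and
$$X_2=\eta_1v\,\sigma'(q_2)(c\,\partial_{q_2}+\tau\,\partial_{q_3})+\eta_2\,\sigma(q_2)\,\partial_v .$$
Put $\kappa(\tau)=\mathbb E\,\sigma(q_2)\sigma(q_3)$, so that $\kappa'(\tau)=\alpha_1^2\,\mathbb E\,\sigma'(q_2)\sigma'(q_3)$. Since $(q_2,q_3)$ is independent of $(v,q_1)$,
$$\lim_m\,(\operatorname{ad}^sX_2)X_1^tf_3=\frac{\eta_1}{\alpha_1^2}\,\tau\kappa'(\tau)\,\mathbb E\,v^{(s)}v^{(t)}+\kappa(\tau)\,Q_{st},\tag{5}$$
where $Q_{st}=\eta_2\,\mathbb E\big[(\operatorname{ad}^s\partial_v)v^{(t)}\big]$ does not depend on $\tau$.

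We have $\kappa(\tau)=\sum_ka_k^2(\tau/c)^k$, where the $a_k$ are the Hermite coefficients of $t\mapsto\sigma(\alpha_1\sqrt c\,t)$. If $\tau\kappa'$ and $\kappa$ were linearly dependent, only one $a_k$ could be nonzero. Then $\sigma$ would be a polynomial with bounded derivative, hence affine.

So there are two values of $\tau$ for which a linear combination of the matrices (5) equals $\big(\mathbb E\,v^{(s)}v^{(t)}\big)$. By Lemma 4.2, one of these two matrices has infinite rank. This proves the lemma.

We now prove part 3. Suppose first that $\sigma$ is not affine, and set $\eta_1=\dots=\eta_{L-1}=0$. Then $K$ is the series of a network with one hidden layer and Gram matrix $\Phi^{L-1}$.

The map $\Phi^{l-1}\mapsto\Phi^l$ sends each $\mathcal G_c$ into some $\mathcal G_{c'}$. It acts on each off-diagonal entry by a nonconstant analytic function. Hence the image of $\mathcal G_1$ under $G\mapsto\Phi^{L-1}$ has nonempty interior in some $\mathcal G_c$. By Lemma 4.3 and analyticity, this image contains points of rank at least $r$, for every $r$.

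Suppose next that $\sigma$ is affine, with slope $a\ne0$. Set $\eta_1=\eta_{L+1}=1$ and the other rates to zero. Choose linearly independent inputs with $x_2-x_1$ and $x_3-x_1$ orthonormal. For $i=1,2$ put
$$Y_i=X_{i+1}-X_1,\qquad p_i=W_1(x_{i+1}-x_1),\qquad \Lambda=a^LW_L\cdots W_2,\qquad R=\Lambda^\top\Lambda .$$
Then $Y_iv=\Lambda p_i$, $\;Y_ip_j=\delta_{ij}\Lambda^\top v$, and $f_3-f_1=\langle v,\Lambda p_2\rangle$.

By induction, $\operatorname{ad}_{Y_1}^{2s}Y_2$ is $Y_2$ with $\Lambda$ replaced by $\Lambda R^s$. Also $Y_1^{2t}(f_3-f_1)=\langle v,\Lambda R^tp_2\rangle$. Therefore
$$(\operatorname{ad}_{Y_1}^{2s}Y_2)\,Y_1^{2t}(f_3-f_1)=\langle\Lambda R^sp_2,\Lambda R^tp_2\rangle+\langle R^s\Lambda^\top v,R^t\Lambda^\top v\rangle .$$
Both terms are Gram matrices. In the basis of Remark 2.3, the longest words of the vectors $\Lambda R^sp_2$ have different lengths. So the first Gram matrix is positive definite in the limit. This proves part 3.

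For part 4, fix $x_1\neq0$ and take $x_2\perp x_1$ with $|x_2|=\rho$. Let
$$\Gamma_r=\big(\mathbb E\,g_2^{1,(s)}g_2^{1,(t)}\big)_{1\le s,t\le r}.$$

**Lemma 4.4.** *Under the hypothesis of part 4, there is $c>0$ such that $\Gamma_r\succeq (c/\rho)\,C_r$ for all large $\rho$.*

PROOF: The variable $h_2^1$ has variance $\alpha_1^2\rho^2$. Since $\sigma'$ is nonzero on some interval, $\mathbb E\,\sigma'(h_2^1)^2\ge c/\rho$ for large $\rho$. For $L=1$ we have $\Gamma_r=\mathbb E\,\sigma'(h_2^1)^2\,C_r$, and we are done.

Let $L\ge2$. Order the program so that it first computes all vectors of input $1$ and their derivatives up to order $r$. Let $\mathcal F$ be the $\sigma$-field generated by the Gaussian variables of this first part, including $v$ and $h^1_1$. For $j\ge1$ and $l\ge2$, the matrix $W_l^{(j)}$ is a finite sum of matrices $ab^\top/m$, with $a$ and $b$ from the first part.

We claim that $h_2^l$ is a centered Gaussian independent of $\mathcal F$, and that $h_2^{l,(s)}=0$ in the limit for $s\ge1$. For $l=1$ this follows from $x_2\perp x_1$.

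Suppose the claim holds for $l-1$. Since $\sigma$ is odd, $\sigma(h_2^{l-1})$ has mean zero, so it is orthogonal to every variable of the first part. By (1), $h_2^l=\xi[W_l\sigma(h_2^{l-1})]$ is then independent of $\mathcal F$.

Now expand $h_2^{l,(s)}$ by the Leibniz rule. The term $W_l^{(s)}\sigma(h_2^{l-1})$ vanishes in the limit by the same orthogonality. Every other term is a matrix of bounded norm applied to a vector whose normalized norm tends to zero. This proves the claim, which gives
$$g_2^{l,(s)}=\sigma'(h_2^l)\,z_2^{l,(s)} .$$

Let $N_l$ be the expected conditional covariance matrix of $(g_2^{l,(s)})_{1\le s\le r}$ given $\mathcal F$. Then $N_L=\operatorname{Var}\big(\sigma'(h_2^L)\big)\,C_r$.

For $l<L$, equation (1) shows that $z_2^{l,(s)}$ is $\xi[W_{l+1}^\top g_2^{l+1,(s)}]$ plus a variable measurable with respect to $\mathcal F$ and $h_2^l$. Condition on $\mathcal F$ and $h_2^l$. The covariance of these Gaussians becomes $\alpha_{l+1}^2$ times the Gram matrix of the $g_2^{l+1,(s)}$, after projecting away the span of the $g_1^{l+1,(j)}$. That span consists of $\mathcal F$-measurable variables, so the covariance is at least $\alpha_{l+1}^2N_{l+1}$.

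Hence $N_l\succeq\alpha_{l+1}^2\,\mathbb E\,\sigma'(h_2^l)^2\,N_{l+1}$, and
$$\Gamma_r\succeq N_1\succeq \operatorname{Var}\big(\sigma'(h_2^L)\big)\prod_{l<L}\Big(\alpha_{l+1}^2\,\mathbb E\,\sigma'(h_2^l)^2\Big)\,C_r .$$
As $\rho\to\infty$, we have $\mathbb E\,\sigma(h_2^1)^2\to\sigma(\infty)^2>0$. The variances of $h_2^2,\dots,h_2^L$ therefore have positive limits, and so do the factors belonging to these layers. This proves the lemma.

Write $X_2=Z+Y$, where $Z$ moves $W_1$ and $Y$ moves the other weights. Use $h_1^1$ and $h_2^1$ as coordinates for $W_1$ on the span of the two inputs. Then $Z$ moves only $h_2^1$, with velocity $\eta_1\rho^2g_2^1$. The field $X_1$ neither moves $h_2^1$ nor depends on it, and the gradient of $f_2$ in $h_2^1$ is $g_2^1/m$. Consequently
$$(\operatorname{ad}^sX_2)X_1^tf_2=\eta_1\rho^2\big\langle g_2^{1,(s)},g_2^{1,(t)}\big\rangle+(\operatorname{ad}^sY)X_1^tf_2 .\tag{6}$$

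The last term involves $x_2$ only through $\sigma(h_2^1)$, and $h_2^1$ is independent of all other Gaussian variables of the program. As in Lemma 2.5, the limit of this term is a fixed polynomial in $G_{11}$ and the moments (2), with no occurrence of $G_{22}$. Since $\sigma$ and its derivatives are bounded, this limit is bounded uniformly in $\rho$.

The matrix $C_r$ does not depend on $\rho$. By Lemmas 4.2 and 4.4, the least eigenvalue of $\eta_1\rho^2\Gamma_r$ tends to infinity. So the limit of the $r\times r$ matrix (6) is nonsingular for large $\rho$. This proves part 4, and with it Theorem 4.1.

## 5 Approximate closures

Theorem 4.1 shows that the dimension of an $\varepsilon$-closure tends to infinity as $\varepsilon\to0$. We do not determine the rate for nonlinear activations. We determine it for a linear network with three hidden layers, one bias and two outputs. Even there it exceeds every power of $\log(1/\varepsilon)$.

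For an input $x\in\{0,1\}$ and $j\in\{1,2\}$, put
$$h_x=xAp+b,\qquad \phi_x=Bh_x,\qquad f_{x,j}=\langle v_j,\phi_x\rangle .$$
Initially $p$ and $b$ are standard Gaussian vectors, $A$ and $B$ have $N(0,1/m)$ entries, and $v_1=v_2=0$. All weights are trained. The gradient field $X_{x,j}$ has velocities
$$\dot v_j=\phi_x,\quad \dot B=v_jh_x^\top/m,\quad \dot b=B^\top v_j,\quad \dot A=xB^\top v_jp^\top/m,\quad \dot p=xA^\top B^\top v_j .$$
In this section we use gradient flow: the event $(x,j,u)$ follows $X_{x,j}$ for time $u$. The letters $c,C$ denote positive constants.

Give vectors the normalized Euclidean norm and matrices the operator norm. Almost surely the initial weights have norm at most $3$ for large $m$. The fields are polynomial, and they are bounded and Lipschitz on complex balls, uniformly in $m$.

So there is $T_0>0$ with the following property. Start within distance $1$ of the initialization, and apply a history with complex coefficients and cost at most $4T_0$. Then the weights move by less than $1$, are holomorphic in the coefficients, and are $C$-Lipschitz in the starting point. The Taylor coefficients of the predictions converge by Theorem 2.2. Hence the response exists, and is bounded and holomorphic, for costs below $4T_0$.

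**Theorem 5.1.** *Let $0<T\le T_0$, and let $k(\varepsilon)$ be the least dimension of an $\varepsilon$-closure of this network with budget $T$. For all small $\varepsilon$,*
$$\exp\big(c\sqrt{\log(1/\varepsilon)}\big)\le k(\varepsilon)\le\exp\big(C\sqrt{\log(1/\varepsilon)}\big).$$

PROOF: The upper bound uses the standard Euler estimate for controlled equations [5]. View a history as a path in $\mathbb R^4$, with one axis for each pair $(x,j)$. Parametrize it by cost, and keep it constant after it ends. Divide $[0,T]$ into $M=2^J$ equal pieces.

Let the state consist of the total cost and the iterated integrals of order at most $J$ on each piece. This state is continuous in the coefficients and is updated by Chen's identity. Its dimension is at most $2^{3J+2}$.

Multiply the coefficients in one piece by a complex number $\zeta$ with $|\zeta|\le M$. The displacement of the weights is holomorphic in $\zeta$ and bounded by $1$. Its Taylor coefficients of order at most $J$ are determined by the starting point and the stored integrals. By Cauchy's estimate, two pieces with the same integrals lead from a common starting point to weights within $4M^{-J-1}$ of each other.

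Exchanging the pieces one at a time, we see that two histories with the same state have responses within $CM^{-J}=C2^{-J^2}$. We read out the response of any one history with the given state. This proves the upper bound.

For the lower bound, we first find exponentially many directions in which the features can move. Write $X_x=X_{x,1}$ and $v=v_1$. For $\mathbf x\in\{0,1\}^r$ put
$$y_{\mathbf x}=X_0X_{x_r}^2\cdots X_{x_1}^2X_0\,\phi_0,$$
evaluated at initialization.

**Lemma 5.2.** *Almost surely, for large $m$, the matrix $Y$ with the $2^r$ columns $y_{\mathbf x}$ has least singular value at least $4^{-r}$.*

PROOF: Every derivative of $\phi_0$ is a combination of products of matrices applied to $p$, $b$ or $v$, with coefficients that are polynomials in inner products. Call the number of factors $B$ and $B^\top$ in such a product its degree.

Applying $X_x$ raises the degree by at most one. Differentiating a coefficient does not raise it. Differentiating a matrix turns everything to its right into a scalar. So the degree rises only when $X_x$ acts to the right of the last factor $B$ or $B^\top$. There we use
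$$X_xv=Bh_x,\qquad X_xh_x=M_xB^\top v,\qquad M_x=I+x\big(\langle p,p\rangle I+AA^\top\big).$$
The part of $y_{\mathbf x}$ of highest degree is therefore
$$BB^\top(BM_{x_1}B^\top)\cdots(BM_{x_r}B^\top)Bb .$$

Pass to the limit, and project onto the basis vectors of Remark 2.3 of degree $2r+3$. Only this part survives, and each $B$ or $B^\top$ in it must lengthen the word. On a word $\nu$ beginning with $B^\top$,
$$M_0e_\nu=e_\nu,\qquad M_1e_\nu=3e_\nu+e_{AA^\top\nu}.$$
The coefficient matrix of the projected vectors is thus the $r$-th tensor power of $\left(\begin{smallmatrix}1&3\\0&1\end{smallmatrix}\right)$. The least singular value of this $2\times2$ matrix exceeds $1/4$, which proves the lemma.

We next replace derivatives by actual features. Put $s=2r+2$, $\tau=8^{-s}$ and $N=s\,2^{s+r}$.

**Lemma 5.3.** *For large $r$ there are histories $\omega_1,\dots,\omega_N$ with the following properties. Each uses only the first output and costs at most $s^2\tau$. The limiting Gram matrix $\Gamma$ of the values of $\phi_0$ after these histories has at least $2^r$ eigenvalues that are at least $\lambda=e^{-Cr^2}$.*

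PROOF: Fix $\mathbf x$. Let $\phi(u)$ be the value of $\phi_0$ after the $s$ events that define $y_{\mathbf x}$, taken with coefficients $u$. The function
$$q(\zeta)=\zeta^{-s}\sum_{I\subseteq\{1,\dots,s\}}(-1)^{s-|I|}\phi(\zeta 1_I)$$
is holomorphic for $|\zeta|\le T_0/s$, and $q(0)=y_{\mathbf x}$. By the maximum principle it is bounded there by $(Cs)^s$. Cauchy's estimate for its $s$-th derivative gives, for large $s$,
$$\Big\|\sum_{j=0}^s(-1)^j\binom sj q(j\tau)\Big\|\le(Cs^3\tau)^s\le2^{-s^2}.$$

So $y_{\mathbf x}$ is within $2^{-s^2}$ of a combination of the vectors $\phi(j\tau1_I)$, $1\le j\le s$, with coefficients of size at most $2^s\tau^{-s}$. Varying $\mathbf x$, $j$ and $I$ gives $N$ histories. Let $\Phi$ be the matrix of their features. Then
$$Y=\Phi R+E,\qquad \|R\|\le e^{Cr^2},\qquad \|E\|\le\tfrac12\,4^{-r}.$$
By Lemma 5.2, the $2^r$-th singular value of $\Phi$ is at least $4^{-r}/(2\|R\|)$. Letting $m\to\infty$ proves the lemma.

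For $\beta\in\mathbb R^N$, define a history $P(\beta)$ as follows. For $a=1,\dots,N$ in turn, run $\omega_a$, apply the event $(0,2,\beta_a)$, and run $\omega_a$ in reverse order with opposite coefficients. Let $H_a(\beta)$ be the limiting value of $f_{0,2}$ after $P(\beta)\,\omega_a$.

The history $P(0)$ returns to the initial weights after each excursion. While $v_2=0$, the field $X_{0,2}$ moves only $v_2$, with velocity $\phi_0$. The fields of the first output neither move $v_2$ nor depend on it. Hence the derivative of $H$ at zero is $\Gamma$, and Cauchy's estimate gives
$$\|H(\beta)-\Gamma\beta\|_\infty\le C\|\beta\|_1^2\le CN\|\beta\|_2^2 .$$

Let $\beta$ range over the sphere of radius $\lambda/N^2$ in the span of the top $2^r$ eigenvectors of $\Gamma$. Since $Ns^2\tau\to0$, all the histories $P(\beta)\omega_a$ cost less than $T$ for large $r$. On this sphere,
$$\|H(\beta)-H(-\beta)\|_\infty\ge2\lambda^2N^{-5/2}-C\lambda^2N^{-3}\ge e^{-Cr^2}.$$

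By the Borsuk–Ulam theorem, a closure of dimension less than $2^r$ assigns the same state to $P(\beta)$ and $P(-\beta)$ for some such $\beta$. Its error then satisfies $2\varepsilon\ge e^{-Cr^2}$. Taking the largest $r$ for which this inequality fails gives $k(\varepsilon)\ge2^r\ge\exp(c\sqrt{\log(1/\varepsilon)})$. This proves Theorem 5.1.
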